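# A Short Proof of Uniqueness for Rational Expectations in Empirical Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dardanoni and Demichelis showed that, under a rank condition, exactly one prior on a finite set of types is both coherent and stable under Bayesian updating, and that it has no more support points than there are distinct observed outcomes. We prove their theorem in full from one derivative, one sum-of-squares identity and a dimension count. The proof uses no concavity, Lagrange multipliers, separation theorem or auxiliary simplex. It also covers continuous observations, shows exactly how far the rank condition can be relaxed, and shows that the prior is globally evolutionarily stable.

## 1. Introduction

Empirical Bayes, which goes back to Robbins [10], learns the distribution of a latent type from the same sample to which Bayes' rule is then applied. Dardanoni and Demichelis [3] ask which priors a rational forecaster could hold in this situation. They impose *coherence*, meaning that the average posterior returns the prior, and *stability*, meaning that updating would not favor an excluded type. Their main result, Theorem 1 of [3], says that under a rank condition these requirements select a single prior. If some outcome is absent from the sample, the condition allows arbitrarily many types.

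The proof in [3] first identifies stable fixed points with maximizers of the likelihood through the Kuhn–Tucker conditions. It then merges the unobserved outcomes into one vertex of a new simplex and uses strict concavity to find a unique optimal point there. A radial argument places that point on the boundary of a polytope, and a separation argument shows that boundary points have unique preimages. The cases in which the model is injective are handled separately.

A shorter proof can be assembled from the literature. The theory of mixture likelihoods of Lindsay [7] supplies an explicit supporting hyperplane; see also [8] and [12, Lemma 1]. One can then finish with a general position argument, as Byrne [2] does for Kullback–Leibler minimization and Tibshirani [13, Section 2] does for the lasso. This is the shortest earlier route we know. Between the first-order inequalities and the final dimension count, it needs three steps:

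1. every solution of the inequalities is a global maximizer, by concavity;
2. all maximizers have the same fitted probabilities, by strict concavity;
3. all maximizers are supported where the inequalities are tight, by complementary slackness.

We replace all three by one line of algebra, identity (4) below. The same line shows that the first-order inequalities imply coherence. The likelihood is needed only to produce one solution, and the argument does not depend on whether every outcome is observed.

The ingredients have precedents. The derivative is Lindsay's, and the dimension count is of the kind used in [2, 13]. The identity adapts the standard proof that the numéraire portfolio is unique, which rests on the fact that a positive random variable and its reciprocal can both have mean at most one only if they equal one; see [9, 1, 5]. Adding the equilibrium inequalities of two candidate solutions is also a familiar device in game theory [11, 4]. Our contribution is to apply this device to the discrepancies of [3], where it gives the fitted probabilities and the support together.

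Section 2 fixes notation and Section 3 states the results. The proofs are in the Appendix and rely on none of the cited results.

## 2. Setting

There are $J$ types and a finite set $\mathcal I$ of outcomes. Type $j$ produces outcome $i$ with probability $F_{ij}>0$. Let $\beta_i$ be the sample frequency of outcome $i$, let $\bar{\mathcal I}=\{i:\beta_i>0\}$, and let $\bar I=|\bar{\mathcal I}|$. From now on **the index $i$ runs over $\bar{\mathcal I}$ only**, and $\sum_i\beta_i=1$.

A prior is a point $\pi$ of the probability simplex $\Delta_{J-1}$. Its fitted probabilities and its *discrepancies* are

$$
\tau_i(\pi)=\sum_jF_{ij}\pi_j>0,
\qquad
d_j(\pi)=\sum_i\beta_i\frac{F_{ij}}{\tau_i(\pi)}-1. \tag{1}
$$

Averaging the posterior probability of type $j$ over the sample gives

$$
h_j(\pi)=\sum_i\beta_i\frac{F_{ij}\pi_j}{\tau_i(\pi)}=\pi_j\bigl(1+d_j(\pi)\bigr).
$$

This is the EM update for mixture weights [6]. The two requirements of [3] are as follows.

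**Property 1 (Coherence).** $h(\pi)=\pi$.

**Property 2 (Stability).** $d_j(\pi)\le 0$ for each $j$ with $\pi_j=0$.

A prior with both properties is a *stable fixed point*. Written out, this means

$$
d_j(\pi)\le 0\quad\text{and}\quad \pi_j\,d_j(\pi)=0\qquad\text{for all } j. \tag{2}
$$

Finally, put $\bar F_j=\bigl(1,(F_{ij})_{i\in\bar{\mathcal I}}\bigr)\in\mathbb R^{\bar I+1}$. For every prior,

$$
\sum_j\pi_j\bar F_j=\bigl(1,(\tau_i(\pi))_{i\in\bar{\mathcal I}}\bigr). \tag{3}
$$

## 3. Results

### 3.1. Discrete Case

The first statement compares two priors and needs no rank condition.

**Lemma 1.** *Let $\pi$ and $\sigma$ be priors with $d_j(\pi)\le0$ and $d_j(\sigma)\le 0$ for all $j$. Then $\sigma_j\,d_j(\pi)=0$ for all $j$, and $\tau_i(\sigma)=\tau_i(\pi)$ for all $i\in\bar{\mathcal I}$.*

The hypothesis of the theorem is Assumption 1 of [3].

**Assumption 1.** When every outcome is observed, the matrix $F$ has rank $J$. Otherwise, any $\min(J,\bar I+1)$ of the vectors $\bar F_1,\dots,\bar F_J$ are linearly independent.

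We use it only through the following consequence:

$$
\text{any }\bar I+1\text{ or fewer of }\bar F_1,\dots,\bar F_J\text{ are linearly independent.} \tag{G}
$$

In the first case, (G) holds because adding a coordinate to independent vectors keeps them independent. In the second, it holds because subfamilies of an independent family are independent.

**Theorem 1** (Dardanoni and Demichelis [3]). *Under Assumption 1 there is exactly one stable fixed point $\bar\pi$, and it gives positive weight to at most $\bar I$ types.*

The proof locates every stable fixed point inside a single set of at most $\bar I$ types, namely the zeros of $j\mapsto d_j(\bar\pi)$. The next example shows this set explicitly.

**Example 1.** Each unit makes two independent attempts with success probability $t\in\{0.1,0.2,\dots,0.9\}$. Half of the units fail twice and half succeed twice, so $J=9$ and $\bar I=2$. The coordinates of $\bar F_t=(1,(1-t)^2,t^2)$ form a basis of the polynomials of degree at most two, so Assumption 1 holds. The prior with mass $1/2$ at each of $0.1$ and $0.9$ has both fitted probabilities equal to $0.41$, and

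$$
d_t=\frac{(1-t)^2+t^2}{0.82}-1=\frac{(t-0.1)(t-0.9)}{0.41}.
$$

It satisfies (2), so it is the stable fixed point. The support bound is attained. $\triangle$

In [3], stability is motivated by an analogy with evolutionarily stable strategies. Our identity makes the analogy exact. Regard $d_j(\sigma)$ as the payoff of type $j$ in a population with composition $\sigma$. Then $\bar\pi$ is a globally evolutionarily stable state in the sense of [4].

**Corollary 1.** *Under Assumption 1, every prior $\sigma\ne\bar\pi$ satisfies*

$$
\sum_j\bar\pi_j\,d_j(\sigma)>0=\sum_j\sigma_j\,d_j(\sigma).
$$

It is remarked in [3] that independence is needed only for columns whose convex hull lies on the boundary of the model. Our proof gives the exact condition. For $w\in(0,\infty)^{\bar{\mathcal I}}$, let $Z(w)$ be the set of types $j$ that maximize $\sum_iw_iF_{ij}$.

**Theorem 2.** *Fix $F$ and $\bar{\mathcal I}$. The following are equivalent.*

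*(a) The stable fixed point is unique for every real probability vector $\beta$ with support $\bar{\mathcal I}$.*

*(b) For every $w\in(0,\infty)^{\bar{\mathcal I}}$, the vectors $\bar F_j$, $j\in Z(w)$, are linearly independent.*

### 3.2. Continuous Case

The proof of Theorem 1 never uses that the columns of $F$ are probability vectors, so it applies directly to densities. Given observations $x_1,\dots,x_N$, take

$$
\bar{\mathcal I}=\{1,\dots,N\},\qquad \beta_i=1/N,\qquad F_{ij}=p(x_i\mid t_j)\ge0 .
$$

Assume that each observation has positive density under some type. The map $h$ is defined on the priors for which every $\tau_i(\pi)$ is positive.

**Theorem 3.** *If (G) holds with $\bar I=N$, there is exactly one stable fixed point, and it has at most $N$ support points.*

For $J\ge N+1$, condition (G) is Assumption 2 of [3]. We thus recover Theorem 2 of [3] without its hypothesis of an additional point at which all densities are nonzero. For $J\le N$ some condition such as (G) is still needed, as a model consisting of two identical types shows.

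## 4. Appendix: Proofs

**Proof of Lemma 1.** By (1), any two priors satisfy $\sum_j\sigma_jd_j(\pi)=\sum_i\beta_i\bigl(\tau_i(\sigma)/\tau_i(\pi)-1\bigr)$. Adding the same equation with $\pi$ and $\sigma$ exchanged gives

$$
\sum_j\sigma_j\,d_j(\pi)+\sum_j\pi_j\,d_j(\sigma)
=\sum_i\beta_i\,\frac{\bigl(\tau_i(\sigma)-\tau_i(\pi)\bigr)^2}{\tau_i(\sigma)\,\tau_i(\pi)} . \tag{4}
$$

Under the hypothesis, every term on the left is at most zero and every term on the right is at least zero. So all terms vanish. $\square$

**Proof of Theorem 1.**

*Existence.* Let $\bar\pi$ maximize the continuous function $L(\pi)=\sum_i\beta_i\ln\tau_i(\pi)$ on $\Delta_{J-1}$. Moving toward the $j$-th vertex $e_j$ cannot increase $L$, so

$$
0\ \ge\ \frac{d}{d\varepsilon}\Big|_{\varepsilon=0^+}L\bigl((1-\varepsilon)\bar\pi+\varepsilon e_j\bigr)=d_j(\bar\pi).
$$

Lemma 1 with $\pi=\sigma=\bar\pi$ gives $\bar\pi_jd_j(\bar\pi)=0$. Thus $\bar\pi$ satisfies (2), and it is supported in $Z=\{j:d_j(\bar\pi)=0\}$.

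*Support.* By (1), each $\bar F_j$ with $j\in Z$ is orthogonal to the nonzero vector $\bigl(-1,(\beta_i/\tau_i(\bar\pi))_i\bigr)\in\mathbb R^{\bar I+1}$. Hence no $\bar I+1$ of these vectors are independent, and (G) forces $|Z|\le\bar I$. By (G) again, the vectors $\bar F_j$, $j\in Z$, are independent.

*Uniqueness.* Let $\sigma$ be any stable fixed point. By Lemma 1 with $\pi=\bar\pi$, it is supported in $Z$ and has the same $\tau_i$ as $\bar\pi$. Then (3) gives $\sum_{j\in Z}(\sigma_j-\bar\pi_j)\bar F_j=0$, so $\sigma=\bar\pi$. $\square$

This completes the proof of the main theorem. The remaining proofs concern the additional results.

**Proof of Corollary 1.** The equality is (4) with $\pi=\sigma$. With $\pi=\bar\pi$, identity (4) reads

$$
\sum_j\bar\pi_j\,d_j(\sigma)=\sum_j\sigma_j\,|d_j(\bar\pi)|+\sum_i\beta_i\,\frac{\bigl(\tau_i(\sigma)-\tau_i(\bar\pi)\bigr)^2}{\tau_i(\sigma)\,\tau_i(\bar\pi)} .
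$$

The right side is nonnegative. If it is zero, then $\sigma$ is supported in $Z$ and has the same $\tau_i$ as $\bar\pi$, so $\sigma=\bar\pi$ as above. $\square$

**Proof of Theorem 2.** Assume (b). The existence step of Theorem 1 uses no rank condition, and the uniqueness step uses only the independence of the $\bar F_j$, $j\in Z$. Since $\max_jd_j(\bar\pi)=0$, we have $Z=Z(w)$ for $w_i=\beta_i/\tau_i(\bar\pi)$. This proves (a).

Now suppose that (b) fails at $w$, so that $\sum_jc_j\bar F_j=0$ for some $c\neq0$ supported in $Z(w)$. Rescale $w$ so that $\max_j\sum_iw_iF_{ij}=1$. Let $\pi$ be uniform on $Z(w)$ and put $\beta_i=w_i\tau_i(\pi)>0$. Then

$$
\sum_i\beta_i=\sum_j\pi_j\sum_iw_iF_{ij}=1,
\qquad
d_j(\pi)=\sum_iw_iF_{ij}-1\le0,
$$

with $d_j(\pi)=0$ on $Z(w)$. The relation $\sum_jc_j\bar F_j=0$ says that $\sum_jc_j=0$ and $\sum_jF_{ij}c_j=0$ for every $i\in\bar{\mathcal I}$. For all small $\varepsilon$, therefore, $\pi+\varepsilon c$ is a prior supported in $Z(w)$ with the same $\tau_i$, and hence the same $d_j$, as $\pi$. All these priors satisfy (2), so (a) fails. $\square$

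**Proof of Theorem 3.** Let $\bar\pi$ maximize the continuous function $\prod_i\tau_i(\pi)$ on $\Delta_{J-1}$. The product is positive at the uniform prior, so every $\tau_i(\bar\pi)$ is positive, and $\bar\pi$ maximizes $L$ on the domain of $h$. This domain contains $(1-\varepsilon)\bar\pi+\varepsilon e_j$ for $0\le\varepsilon<1$. The proofs of Lemma 1 and Theorem 1 now apply unchanged to priors in this domain. $\square$
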